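# Symbolic Automatic Relations with Append and on Trees: The Exact Scope of Conservative Reductions to CHC Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimoda, Kobayashi, Sakayori and Sato reduced the satisfiability of symbolic automatic relations (SARs), applied to lists built from cons and tail, to solving constrained Horn clauses (CHCs) over integers. Their reduction does not cover append, and they left trees for future work. We extend it in both directions, as far as is possible for a *conservative* reduction: one whose constraints use only equalities and the guards of the automata. We attach a *width* to the argument terms of a conjunction of SARs. If the width is finite, a conservative reduction exists, whatever the guards. If it is infinite, satisfiability with those terms and additional unary constraints is undecidable even over finite alphabets, so no such reduction exists. Finiteness of the width is coNP-complete for lists with append, and decidable in polynomial time for binary trees with constructors and selectors.

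## 1 Introduction

Verification conditions for list programs mix arithmetic with reasoning about the positions of elements. Shimoda et al. [13] proposed *symbolic automatic relations* as a language for such conditions. A SAR is recognized by an automaton that reads several integer lists synchronously and tests the current entries with guards. They proved that satisfiability is undecidable, but can be reduced to CHC solving *without* lists [13, Theorems 1 and 2]. They also pointed out two limits: append cannot be expressed, and the extension to trees, which they expected to work, was not carried out.

The present paper determines how far the reduction extends. For example, we can translate

$$\mathit{sorted}(X\cdot Y)\ \land\ X\cdot Y\le_{\rm lex}X\cdot Z\ \land\ \neg(Y\le_{\rm lex}Z),$$

where $\cdot$ is append. In contrast, $R(X\cdot Y,Y)$ compares the $i$-th entry of $Y$ with the $(i+|X|)$-th, and so creates arbitrarily long chains of comparisons between distant entries. The *width* of a formula measures the size of such chains. It depends only on the argument terms, through what we call the *pattern* of the formula.

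The notion of reduction needs some care. CHCs over linear arithmetic can simulate any computation, so they can search for a solution with lists coded as numbers. The reduction of [13] does no such coding: its constraints consist of equalities and the given guards. We call such reductions *conservative*.

Our contributions are:

1. a conservative reduction to linear CHCs for all list formulas of finite width, a class that contains the formulas of [13] and also expresses append;
2. a proof that for *every* pattern of infinite width, with unary constraints allowed, satisfiability is undecidable without any arithmetic, which excludes a conservative reduction;
3. proofs that finiteness of the width is coNP-complete for lists, and that finite-width satisfiability with equality guards is EXPSPACE-complete;
4. the corresponding classification for binary trees, which shows that the extension anticipated in [13, Remark 3] cannot be conservative, even for $R(X,\mathrm{child}_0(X))$.

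With arithmetic guards, satisfiability remains undecidable at finite width, as in [13]. Our results are theoretical, and we report no implementation.

Sections 2 and 3 give the definitions. Section 4 proves undecidability, Section 5 presents the reduction, and Section 6 treats complexity. Section 7 deals with trees. Section 8 compares earlier work, and Section 9 concludes.

## 2 Preliminaries

**Automata.** Let $\mathbb Z_\square=\mathbb Z\cup\{\square\}$, where $\square$ is the padding symbol. We write $=$ for identity on $\mathbb Z_\square$. The *convolution* of $k$ lists pads them on the right to the length of the longest and reads them as a sequence of *columns* in $\mathbb Z_\square^k$.

An *ss-NFA* $M$ is a finite automaton whose transitions carry *guards*: formulas over the current column $l_1,\dots,l_k$ and some integer parameters. The SAR $R_M(\tilde w,\tilde\jmath)$ holds if $M$, with parameter values $\tilde\jmath$, accepts the convolution of $\tilde w$. The signature of the guards is arbitrary.

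An *equality guard* is a Boolean combination of equalities between variables, numerals and $\square$. It is a *letter guard* if it never compares two variables. Ordinary finite automata need only letter guards.

**Formulas.** List terms and integer terms are given by

$$T::=X\mid \mathrm{nil}\mid \mathrm{cons}(t,T)\mid \mathrm{tail}(T)\mid T\cdot T,\qquad t::=x\mid c\mid \mathrm{head}(T),$$

where $c$ is a numeral, $\mathrm{tail}(\mathrm{nil})=\mathrm{nil}$ and $\mathrm{head}(\mathrm{nil})=0$. A *formula* is a conjunction of atoms $R_M(T_1,\dots,T_k,\tilde t)$ with $k\ge1$. An atom is *unary* if $k=1$. Throughout, $s$ is the total number of symbols in the argument terms of the formula.

Other arithmetic terms can be moved into the guards of unary atoms. A negated atom is equivalent to an atom with the same arguments [13, Proposition 1]. General existential formulas can therefore be treated one disjunct at a time.

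**CHCs.** We consider CHCs over $\mathbb Z_\square$. A system is unsatisfiable exactly when it derives $\bot$. It is *linear* if each body contains at most one predicate.

**Definition 1.** A CHC system is *conservative* for $\varphi$ if its constraints are Boolean combinations of equality guards and of guards of $\varphi$, in which variables may be replaced by variables, numerals or $\square$. A *conservative reduction* for a class of formulas computes, from each $\varphi$ in the class, a conservative system that is unsatisfiable iff $\varphi$ is satisfiable.

**Lemma 1.** *Satisfiability of CHCs whose constraints are equality guards is decidable. For linear systems it is in PSPACE.*

*Proof.* The *type* of a tuple records which components equal each other, $\square$, or a numeral of the system. Derivable facts are closed under permutations of $\mathbb Z$ that fix these numerals, so derivability depends only on types. There are finitely many types, each of polynomial size. An application of a clause is checked by guessing the type of the tuple of all its variables. We can thus compute the derivable types, and in the linear case guess a derivation one type at a time. ∎

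Hence a class has no conservative reduction if satisfiability is undecidable for its formulas with letter guards.

## 3 Patterns and Their Width

**Definition 2 (Pattern).** The *skeleton* of a list term is the word of variables defined by

$$\mathrm{sk}(X)=X,\qquad \mathrm{sk}(\mathrm{nil})=\varepsilon,\qquad \mathrm{sk}(T\cdot T')=\mathrm{sk}(T)\,\mathrm{sk}(T'),$$
$$\mathrm{sk}(\mathrm{cons}(t,T))=\mathrm{sk}(\mathrm{tail}(T))=\mathrm{sk}(T).$$

The *pattern* of a formula is the set of tuples $(\mathrm{sk}(T_1),\dots,\mathrm{sk}(T_k))$ of its non-unary atoms.

Fixing a pattern thus leaves the automata, the unary atoms, and the use of cons and tail unrestricted.

**Definition 3 (Width).** Let $P$ be a pattern over a finite set $V$ of variables. A *length function* $\ell:V\to\mathbb N$ has the *positions* $(X,p)$ with $1\le p\le\ell(X)$. Their number is $|\ell|$. For $u\in V^*$, let $u[\ell]$ result from replacing each $X$ in $u$ by $(X,1)\cdots(X,\ell(X))$.

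A *pair* of $P$ consists of two components $u,v$ of one tuple. Two positions are *aligned* if they occur at the same index in $u[\ell]$ and $v[\ell]$ for some pair $(u,v)$. An *orbit* is a connected component of the alignment graph. The *width* of $P$ is the supremum of the sizes of orbits, over all $\ell$.

**Example 1.** Without append, every skeleton has at most one letter. Aligned positions $(X,p)$ and $(Y,p')$ then have $p=p'$, so the width is at most $|V|$. This covers every formula translated in [13].

The formula in the introduction has pattern $\{(XY,XY),(XY,XZ),(Y,Z)\}$ and width 2. The atom $Z=X\cdot Y$ also has width 2. The pattern $\{(XY,Y)\}$ has infinite width, as $\ell(X)=1$ shows.

**Example 2.** Add to a pattern a tuple consisting of one arbitrary word and some fresh variables. This merges no old orbits and enlarges each by a bounded factor. The definitions of *nth* and *length* in [13] have this form, so they can be applied to arbitrary terms without losing finite width.

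Finite width gives strictly more expressive power than the $\Sigma_1^{\rm sar}$-formulas of [13]. The following fact is stated there without proof. We prove it in Appendix A.

**Proposition 1.** *No existentially quantified append-free formula with Presburger guards is equivalent to $Z=X\cdot Y$.*

## 4 Undecidability Result

The undecidability proof in [13] stores counters in list entries. We use a finite alphabet, and store a computation along a path of aligned positions.

**Theorem 1.** *Let $P$ have infinite width. Satisfiability of formulas with pattern $P$ is undecidable, even for parameter-free automata with letter guards. Hence these formulas have no conservative reduction.*

*Proof.* The degree of the alignment graph is bounded in terms of $P$. Large orbits therefore contain long simple paths. By the pigeonhole principle, fix $S\subseteq V$ and $X_0\in S$ such that arbitrarily long simple paths start at a position of $X_0$, under length functions with support exactly $S$.

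We reduce from halting on the blank tape, for deterministic Turing machines that never repeat a configuration on that run. A step counter on the tape ensures this property. Write configurations as words padded with blanks. A synchronous finite automaton recognizes the successor relation on configurations of equal length.

A *link* consists of a tuple of $P$, a source component, a target component, and an occurrence of a variable of $S$ in the source component. A *record* consists of a header letter, a configuration and an end marker, over disjoint alphabets. The header holds a bit *first* and a *status*, which is "idle", "halting", or a link. A record is *active* if it is not idle. We code all letters by numerals.

Unary atoms impose the following conditions.

- Variables outside $S$ are empty.
- Each $X\in S$ is a nonempty sequence of records, with the bit *first* set exactly in the first record.
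- The source occurrence of each link appearing in $X$ is an occurrence of $X$.
- Halting records contain halting configurations.
- $X_0$ has an active record containing an initial configuration.

For each tuple of $P$ we add an atom whose arguments are its components. By counting the bits *first*, the automaton knows which occurrence it is reading in each component. For each link $\kappa$ of the tuple, it checks:

> Whenever a record with status $\kappa$ is read in the source occurrence of $\kappa$, the same columns of the target component hold an active record with the successor configuration.

Suppose the formula has a solution. Start at the active initial record and follow the links. Each link leads to an active record of some variable, containing the next configuration. Configurations do not repeat and there are finitely many records, so we reach a halting record. Thus the machine halts.

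Conversely, let $c_0,\dots,c_m$ be a halting computation, padded to a common length. Choose $\ell$ with support $S$ and a simple path $\pi_0,\dots,\pi_m$ starting in $X_0$. Replace every position by a record, all of the same length. The record for $\pi_i$ contains $c_i$. Its status is a link that aligns $\pi_i$ with $\pi_{i+1}$ if $i<m$, and "halting" if $i=m$. All other records are idle. Aligned positions become records that occupy the same columns, so every atom holds.

The last assertion follows from Lemma 1. ∎

## 5 Reduction to CHC Solving

### 5.1 Overview

Consider $R_M(X\cdot X,Z)$ in the case $|Z|\ge2|X|$. Simulating $M$ from left to right would require remembering $X$. Instead, cut $Z$ into $Z_1Z_2Z_3$ with $|Z_1|=|Z_2|=|X|$. The run splits into three *segments*, which read $(X,Z_1)$, $(X,Z_2)$ and $(\square\cdots\square,Z_3)$.

We guess the starting state of each segment. The first two segments advance together, sharing each guessed entry of $X$. At the end, we check that each segment stopped where the next began. The bounded shifts caused by cons and tail are absorbed by queues.

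The main task is to show that finite width makes exponentially many ways of cutting suffice, each with exponentially many pieces.

### 5.2 Cutting the Variables

Let $h:V\to A^*$ be a substitution, and put $|h|=\sum_X|h(X)|$. It *solves* a pair $(u,v)$ if one of $h(u),h(v)$ is a prefix of the other.

For $\lambda:A\to\mathbb N$, let $\lambda h$ be the length function $X\mapsto|h(X)[\lambda]|$. The *image* of its position $(X,p)$ is the $p$-th entry of $h(X)[\lambda]$. The images of the entries of $u[\lambda h]$ then spell $h(u)[\lambda]$.

Let $L\ge2$ bound both $|V|$ and the size of $P$, that is, its number of components plus its number of letters. Put

$$N=2L^3,\qquad D=L(2N+1)^N,\qquad B=LD^N=2^{L^{O(1)}}.$$

**Lemma 2.** *One of the following holds.*

1. *The width is at most $B$. In time $2^{L^{O(1)}}$ one can compute a set $H$ of substitutions, each solving all pairs and satisfying $|h|\le B$, such that every length function has the form $\lambda h$ with $h\in H$.*
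2. *For every $K\ge1$, some $\ell$ with $|\ell|\le(K+1)LB^2$ has an orbit of size at least $K$.*

*Proof.* We build a tree of substitutions with the identity at its root. Every node $h$ will be *faithful*: each letter of its alphabet occurs in some $h(X)$, and for every $\lambda$, positions of $\lambda h$ with the same image lie in one orbit. Faithfulness implies:

> (†) If two entries have the same index in $h(u)[\lambda]$ and $h(v)[\lambda]$ for a pair $(u,v)$, then all their preimages lie in one orbit.

If $h$ solves all pairs, it is a leaf and is put in $H$. Otherwise take the first unsolved pair $(u,v)$, and write $h(u)=CU$ and $h(v)=CW$, where $U,W$ are nonempty and begin with different letters. Call $h$ *bad* if $U$ and $W$ share a letter, or if each contains a repeated letter. Bad nodes are leaves.

*Bad nodes give large orbits.* Suppose first that a letter $z$ is shared. Let $U_0,W_0$ be the prefixes before its first occurrences. We can choose $z$ so that some letter occurs a different number of times in $U_0$ and $W_0$. Indeed, if the counts all agree, both prefixes are nonempty. The first letter of $U$ then occurs in $W$, but not first, and we take it as $z$.

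Let the counts of $x$ differ by $d>0$. Set $\lambda(x)=1$, $\lambda(z)=Kd$, and all other lengths to zero. Then $(z,p)$ and $(z,p+d)$ share an index whenever both exist. By (†), some orbit has size at least $K$.

Suppose next that no letter is shared, $x$ repeats in $U$, and $y$ repeats in $W$. Set $\lambda(x)=K$, $\lambda(y)=K+1$, and all other lengths to zero. The first occurrences put $(x,p)$ opposite $(y,p)$. The second put $(x,p)$ opposite $(y,p-1)$ for $p\ge2$. Again (†) gives an orbit of size at least $K$.

*Children of the other nodes.* By symmetry, let $U=yU'$ have no repeated letter. We keep this choice of side while treating the pair. Each child is obtained by composing $h$ with a *split* into fresh letters and then an *elimination*:

- (a) For each factorization $W=W_1aW_2$ with $a$ a letter, split $a\mapsto a'a''$ and eliminate $y\mapsto W_1'a'$. Here $W_i'$ denotes $W_i$ after the split.
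- (b) Split $y\mapsto y'y''$ and eliminate $y'\mapsto W$.

Every $\lambda h$ equals $\lambda'h'$ for a child $h'$. If $\lambda(y)\le|W[\lambda]|$, use (a) with

$$|W_1[\lambda]|\le\lambda(y)\le|(W_1a)[\lambda]|,$$

and put $\lambda'(a')=\lambda(y)-|W_1[\lambda]|$ and $\lambda'(a'')=\lambda(a)-\lambda'(a')$. Otherwise use (b) with $\lambda'(y'')=\lambda(y)-|W[\lambda]|$.

A split only renames images. An elimination $z\mapsto F$ is applied when $F$ does not contain $z$, and the two sides begin with $C'z$ and $C'F$ for some $C'$. It identifies the $p$-th entry of $z$ with the $p$-th entry of $F$. By (†), it preserves faithfulness.

*Depth.* Each child has an alphabet of the same size as its parent, and solved pairs stay solved. Case (b) solves the current pair. Case (a) leaves the remainders $U'$ and $a''W_2'$, which share no letter. Since $|U|\le|V|$, a pair takes at most $L$ steps. The depth is therefore at most $L^3$, and a branch has at most $N$ splits and eliminations.

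*Size.* Composing the substitutions directly would give only a doubly exponential bound. We instead represent $h$ by an acyclic grammar. Its terminals are the current letters, every earlier letter has one rule, and $X$ expands to $h(X)$. A split adds a rule of length two.

Consider an elimination $z\mapsto F$, and suppose the existing rules have length at most $d$, where $d\ge L$. The word $F$ is a nonempty factor of the expansion of $v$. In the derivation forest of $v$, take the maximal nodes whose yields lie inside this occurrence of $F$. Each is a root, or a child of an ancestor of the first or last letter of $F$. A leaf has at most $N$ proper ancestors. The labels of these nodes thus form a word $\omega$ that expands to $F$, with

$$|\omega|\le L+2Nd\le(2N+1)d.$$

No symbol of $\omega$ derives $z$, because $z$ does not occur in $F$. Adding the rule $z\to\omega$ therefore keeps the grammar acyclic.

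All rules consequently have length at most $D$, and $|h|\le LD^N=B$ at every node. A node has at most $LB+1$ children, so the tree can be built in time $2^{L^{O(1)}}$.

*Conclusion.* If there is a bad node, the values of $\lambda$ chosen above are at most $(K+1)LB$. This gives alternative 2. Otherwise every length function is $\lambda h$ for some $h\in H$. Since $h$ solves all pairs, aligned positions have the same image. An image has at most $|h|$ preimages, which gives alternative 1. ∎

### 5.3 Translation

Let $\varphi$ have finite width.

**Step 1: removing head and tail.** Using fresh integer variables, replace each list variable $X$ either by $[x_1,\dots,x_d]$ for some $d<s$, or by $[x_1,\dots,x_s]\cdot X$. Then $\varphi$ is satisfiable iff one of these at most $(s+1)^s$ cases is.

In each case, evaluate head and tail from the inside out. There are fewer than $s$ of them, so none is applied to a word that begins with a list variable. Each integer argument becomes an *element*, meaning an integer variable or numeral. Each list argument becomes a word of elements and list variables. The pattern changes only by erasing variables, so its width stays finite.

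**Step 2: blocks.** For each case, apply Lemma 2 with $V$ the set of all its list variables, and consider each $h\in H$. An occurrence of a letter $a$ in $h(X)$ is a *block* of *colour* $a$. Regard blocks as distinct list variables, and replace $X$ by the concatenation of its blocks.

Call an assignment *balanced* if blocks of the same colour have equal lengths. By Lemma 2, $\varphi$ is satisfiable iff one of the resulting formulas has a balanced solution. We translate each of these formulas $\psi$ with its own predicate $p$, and take the union of the clauses.

**Step 3: segments.** Consider an atom $R_M(T_1,\dots,T_k,\tilde t)$ of $\psi$. The colour sequences of its arguments are all prefixes of the longest one, say $a_1\cdots a_{r-1}$. Let $a_r=*$ be a new colour with no blocks. Write the $i$-th argument as

$$e_{i1}\,b_{i1}\,e_{i2}\,b_{i2}\cdots e_{ir}\,b_{ir}.$$

Here $b_{ij}$ is its $j$-th block, or a dummy if it has fewer than $j$ blocks. The $e_{ij}$ are words of elements, and are empty after the first dummy.

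Modify $M$ to an automaton $M^+$ as follows. Forbid the all-$\square$ column in the old transitions. Add a final state, entered on that column from every final state, including itself. Then $M^+$ accepts a convolution followed by any number of all-$\square$ columns iff $M$ accepts the convolution.

The atom has $r$ *segments*, the $j$-th of colour $a_j$. A *configuration* of that segment consists of a state of $M^+$, coded by a numeral, and for each $i$ a queue of exactly $|e_{i1}\cdots e_{ij}|$ values.

A *step* takes one value $z_b$ for each block $b$ of colour $a_j$. It appends $z_{b_{ij}}$ to queue $i$, using $\square$ for a dummy. It then removes the first value of every queue, and makes a transition of $M^+$ on that column with parameters $\tilde t$. For a segment $g$, this is a conservative constraint $\mathit{step}_g(\gamma,\tilde z,\gamma')$ with one disjunct per transition.

**Step 4: clauses.** Let $\tilde x$ list the integer variables of $\psi$. Let $\tilde\sigma$ and $\tilde\gamma$ list a starting and a current configuration for every segment of every atom. Write $\mathit{int}(\tilde x)$ for the condition that no component is $\square$. The clauses are

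$$p(\tilde x,\tilde\sigma,\tilde\sigma)\Leftarrow \mathit{int}(\tilde x),\tag{1}$$

$$p(\tilde x,\tilde\sigma,\tilde\gamma')\Leftarrow p(\tilde x,\tilde\sigma,\tilde\gamma)\land \mathit{int}(\tilde z)\land\bigwedge_{g\text{ of colour }a}\mathit{step}_g(\gamma_g,\tilde z,\gamma'_g)\land\bigwedge_{\text{other }g}\gamma'_g=\gamma_g,\tag{2}$$

$$\bot\Leftarrow p(\tilde x,\tilde\sigma,\tilde\gamma)\land\mathit{glue},\tag{3}$$

with one clause (2) for each colour $a$. The constraint $\mathit{glue}$ says, for each atom, that:

- the first segment starts in an initial state, with queues $e_{i1}$;
- segment $j+1$ starts in the current configuration of segment $j$, with $e_{i,j+1}$ appended to queue $i$;
- the current configuration of the last segment has a final state and only $\square$ in its queues.

### 5.4 Correctness

**Theorem 2.** *For arbitrary guards, the list formulas of finite width have a conservative reduction to linear CHCs. It runs in time $2^{s^{O(1)}}|\varphi|^{O(1)}$, and hence in polynomial time for fixed argument terms.*

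*Proof.* The clauses are linear and conservative. By Lemma 2, the numbers of formulas $\psi$, blocks and segments are $2^{s^{O(1)}}$. Queues have length $O(s^2)$. This gives the time bound. It remains to show that (1)–(3) derive $\bot$ iff $\psi$ has a balanced solution.

We claim that $p(\tilde x,\tilde\sigma,\tilde\gamma)$ is derivable iff $\tilde x$ consists of integers and there are numbers $\lambda(a)$ and integer lists for the blocks such that:

- each block of colour $a$ has length $\lambda(a)$;
- each segment $g$ of colour $a$ can move from $\sigma_g$ to $\gamma_g$ in $\lambda(a)$ steps, reading these lists.

Clause (1) is the case $\lambda=0$. Clause (2) extends each block of colour $a$ by one entry and each segment of colour $a$ by one step. No other segment reads those blocks. The two directions of the claim follow by induction on the derivation and on $\sum_a\lambda(a)$, respectively.

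Suppose $\bot$ is derived, and take the balanced assignment given by the claim. By $\mathit{glue}$, the segments of each atom join into an accepting run of $M^+$. The values entering queue $i$ spell the value of $T_i$ followed by padding. They leave in the same order, and only padding remains at the end. The run thus reads the convolution of the arguments followed by all-$\square$ columns, so the atom holds.

Conversely, take a balanced solution. Let $\lambda$ give its block lengths, and let $\lambda(*)$ be at least every queue length. For each atom, the queues finish with only padding, so they release the convolution followed by all-$\square$ columns. Cut an accepting run of $M^+$ on this word at the segment boundaries. The resulting configurations satisfy $\mathit{glue}$ and the conditions of the claim. Hence $\bot$ is derived. ∎

## 6 Complexity

Theorems 1 and 2 show that the formulas with pattern $P$ have a conservative reduction iff $P$ has finite width. We now determine the cost of testing this.

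We use the following theorem of Agol, Hass and Thurston [2]. Given $k$ isometries between subintervals of $\{1,\dots,n\}$, the number of classes of the equivalence relation they generate can be computed in time polynomial in $k\log n$.

**Theorem 3.** *Deciding whether a list pattern has finite width is coNP-complete.*

*Proof.* *Membership.* Suppose the width is infinite. Lemma 2 gives $\ell$ with $|\ell|\le(B+2)LB^2$ and an orbit $O$ larger than $B$. Delete all positions outside $O$, and renumber the rest.

In a pair $(u,v)$, entries at the same index are either both kept or both deleted. Aligned positions of $O$ therefore remain aligned. We obtain $\ell'$ with a single orbit and $B<|\ell'|\le(B+2)LB^2$.

Conversely, such an $\ell'$ certifies infinite width by Lemma 2. It has polynomially many bits. Its alignments are given by at most $L^2$ translations between intervals, one for each two overlapping occurrences. By [2], the certificate can be checked in polynomial time.

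*Hardness.* Take a 3-CNF formula with $r\ge1$ clauses, in which every variable occurs with both signs. Build a multigraph containing vertices $v_0,\dots,v_r$. For each literal occurrence $o$ in clause $i$, add a separate path from $v_{i-1}$ to $v_i$. This path has one edge $e(o,o')$ for each occurrence $o'$ of the opposite literal. Call $e=e(o,o')$ and $\bar e=e(o',o)$ *partners*.

A *selection* keeps one edge from each two partners. It connects $v_0$ to $v_r$ iff it keeps a whole path for every clause. A set of paths can be kept iff no two belong to opposite literals. Thus the formula is satisfiable iff some selection connects $v_0$ to $v_r$.

Take variables $Y$, $Z_v$ for each vertex $v$, and $U_e$ for each edge $e$. The pattern consists of

$$(Z_{v_0},\,YZ_{v_r})\quad\text{and}\quad(U_e,\,U_{\bar e}Z_v)\ \text{ for each edge }e\text{ and endpoint }v\text{ of }e.$$

Suppose a selection connects $v_0$ to $v_r$. Give $Y$ length 1, the unselected $U_e$ length 0, and all other variables length $K$. Then $(Z_{v_0},p)$, $(Z_{v_r},p)$ and $(Z_{v_0},p+1)$ share an orbit for $p<K$. So the width is infinite.

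Suppose no selection does. Given $\ell$, select from each two partners an edge $e$ with $\ell(U_e)\ge\ell(U_{\bar e})$. For $p\le\ell(U_{\bar e})$, the positions $(U_e,p)$ and $(U_{\bar e},p)$ form an orbit of size two.

The remaining positions have the forms $(Y,p)$, $(Z_v,p)$ and $(U_e,\ell(U_{\bar e})+p)$. Give each the *level* $p$, raised by $\ell(Y)$ if $v$ or $e$ lies in the component of $v_r$ in the selected graph. Since $v_0$ is not in that component, alignment preserves levels. Each variable has at most one position per level, so the width is at most $|V|$. ∎

**Theorem 4.** *Satisfiability of list formulas of finite width with equality guards is EXPSPACE-complete. Hence the finite-width formulas have no polynomial-time conservative reduction to linear CHCs.*

*Proof.* Theorem 2 and Lemma 1 give the upper bound. For the lower bound we use exponential corridor tiling, which is EXPSPACE-complete (see [4]). Given tiles, compatibility relations, tiles $t_0,t_1$ and a unary number $n$, it asks for a tiling with $2^n+1$ columns, of any height, whose first column runs from $t_0$ to $t_1$.

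Use the pattern $\{(X_{i+1},X_iX_i)\mid 0\le i<n\}$. A position of $X_i$ is aligned with at most two positions of $X_{i+1}$ and at most one of $X_{i-1}$. Orbits are therefore binary trees of depth at most $n$.

An entry codes three tiles and two bits, which mark the start of the list and the start of a record. A record thus spells three tile words $(\alpha,\mu,\beta)$ of equal length. Unary atoms require that:

- each list is nonempty and correctly marked;
- $X_0$ is a single record, whose $\alpha$ runs from $t_0$ to $t_1$;
- in each record of $X_n$, the words $\alpha,\beta$ are correctly tiled adjacent columns.

The atom for $(X_{i+1},X_iX_i)$ requires equal lengths and equal record boundaries. A record $(\alpha,\mu,\beta)$ must face a record $(\alpha,\cdot,\mu)$ in the first copy of $X_i$, and a record $(\mu,\cdot,\beta)$ in the second.

By downward induction on $i$, the outer words of each record of $X_i$ are the outer columns of a tiling with $2^{n-i}+1$ columns. Conversely, repeated bisection of a tiling gives a solution.

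The last assertion follows from Lemma 1, since PSPACE $\ne$ EXPSPACE. ∎

## 7 Trees

A *tree* is a map $\{0,1\}^*\to\mathbb Z_\square$ whose non-$\square$ addresses form a finite prefix-closed set. Tree terms are

$$T::=X\mid\mathrm{nil}\mid\mathrm{node}(t,T,T)\mid\mathrm{child}_0(T)\mid\mathrm{child}_1(T),$$

where $t$ is an element. We use the usual convolution: the column at an address consists of the labels of the arguments at that address.

A run assigns a fixed state $q_\square$ to every address with an all-$\square$ column. At every other address, it obeys a guarded transition relating the states of the address and its two children. It accepts if the root state is final. Guards may also inspect the columns of the two children, so heap order is expressible. Our undecidability proof does not use this feature.

A *position* is now a pair $(X,w)$ with $w\in\{0,1\}^*$, and we put $(X,w)w'=(X,ww')$. The origin $T\langle w\rangle$ of the label of $T$ at $w$ is a position, an element or $\square$:

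$$X\langle w\rangle=(X,w),\qquad \mathrm{nil}\langle w\rangle=\square,\qquad \mathrm{child}_i(T)\langle w\rangle=T\langle iw\rangle,$$
$$\mathrm{node}(t,T_0,T_1)\langle\varepsilon\rangle=t,\qquad \mathrm{node}(t,T_0,T_1)\langle iw\rangle=T_i\langle w\rangle.$$

Positions $T\langle w\rangle$ and $T'\langle w\rangle$ are *aligned* if $T,T'$ are arguments of one atom. Orbits are defined as before, and the width is the supremum of their sizes. The *pattern* records the tree arguments of the non-unary atoms, ignoring their elements.

Constructors and selectors are now part of the pattern. The reason is that tail moves a position to its neighbour, whereas $\mathrm{child}_0$ relates $w$ to $0w$, which may be far away in the tree.

**Theorem 5.** *Finiteness of the width of a tree pattern is decidable in polynomial time. The tree formulas of finite width have a conservative reduction, to possibly nonlinear CHCs, running in time $2^{s^{O(1)}}|\varphi|^{O(1)}$. For every tree pattern of infinite width, satisfiability is undecidable even with letter guards, so there is no conservative reduction.*

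*Proof.* *Testing the width.* The *frame* of an atom consists of $\varepsilon$ and the children of all addresses where some argument has an element as its origin. It contains $O(s)$ addresses, each of length at most $s$. Call two positions aligned at a frame address a *basic pair*. The aligned pairs are exactly the pairs $(\pi w,\pi'w)$ with $(\pi,\pi')$ basic: consider the longest frame prefix of the address where they are aligned.

Take the roots $(X,\varepsilon)$, the positions at frame addresses of all atoms, and their prefixes, with edges $\pi\xrightarrow{i}\pi i$. Merge the members of each basic pair. Then repeatedly merge two $i$-successors of a common vertex. This congruence closure [11] produces a graph $G$ in polynomial time.

At each missing edge of $G$, attach a fresh infinite binary tree. Every position now determines a path from its root. Two positions share an orbit iff their paths have the same endpoint. Indeed, having the same endpoint holds for basic pairs and is preserved by appending suffixes. Conversely, lying in one orbit is also preserved by appending suffixes, which justifies every merge. Hence the width is finite iff $G$ has no directed cycle.

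*Finite width.* Call a position *inner* if its path ends in $G$. There are $2^{s^{O(1)}}$ inner positions. A *block* is the subtree at a minimal non-inner position. Its *colour* is the missing edge through which its path leaves $G$.

For an atom, call an address *top* if some origin there is an element or an inner position. The top addresses are prefix-closed and have length at most $s+|G|$.

Let $w$ be a minimal non-top address at which some origin is a position. Then $w$ is not in the frame, so no origin at its parent is an element. Some origin at the parent is therefore inner, and by alignment all positions there are inner. It follows that the positions at $w$ are roots of blocks of a single colour. Call the atom together with $w$ a *segment* of that colour. At the other minimal non-top addresses, all arguments are empty.

For each colour $a$, introduce a predicate $p_a(\tilde x,\tilde z,\tilde q)$. Here $\tilde z$ has one label per block of colour $a$, and $\tilde q$ has one state per segment of colour $a$. Add the fact in which all labels are $\square$ and all states are $q_\square$, and the clause

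$$p_a(\tilde x,\tilde z,\tilde q)\Leftarrow p_a(\tilde x,\tilde z_0,\tilde q_0)\land p_a(\tilde x,\tilde z_1,\tilde q_1)\land\mathit{local}.$$

The constraint $\mathit{local}$ says that, in each block, a label $\square$ has only $\square$ as children, and that each segment satisfies the run condition. By induction on height, $p_a$ describes exactly the root labels and root states obtainable from trees for these blocks and runs for these segments.

A final clause derives $\bot$. Its body has variables for $\tilde x$, the labels of inner positions, and the states at top addresses, and it calls each $p_a$ once. It checks $\mathit{int}(\tilde x)$, prefix-closure at inner positions, the run conditions at top addresses, and acceptance at the roots. The inner positions and the blocks partition the positions. Hence $\bot$ is derivable iff the formula is satisfiable. The system is conservative and can be built within the stated time.

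*Infinite width.* A cycle in $G$ gives consecutively aligned positions $\pi_0,\dots,\pi_m=\pi_0v$ with $v\ne\varepsilon$. Let $n$ exceed $|v|$ plus the length of each of their addresses, and put $z=0^n1^n$. The set

$$\Omega=\{\pi_jv^ez\mid 0\le j\le m,\ e\ge0\}$$

is infinite and connected under alignment.

The word $z$ does not overlap itself. It also does not occur in the address of any $\pi_jv^e$, since $v^e$ cannot contain $0^{|v|}1^{|v|}$. So $z$ occurs in a member of $\Omega$ only as a suffix, and no member is a proper prefix of another. Degrees are bounded, so $\Omega$ has arbitrarily long simple paths from $\pi_0z$.

We now use the machines and records of Theorem 1, writing records downwards along 0-edges. A link is an ordered basic pair, together with its atom, arguments and frame address. Unary atoms require that:

- every header starts a record;
- a record whose status is a link starts at or below the source position of that link;
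- halting records contain halting configurations;
- the variable of $\pi_0$ has an active initial record.

For each link $\kappa$, its atom considers every record with status $\kappa$ that starts in the source argument at or below the frame address. It requires the target argument to have, at the same address, an active record with the successor configuration. All these conditions are regular over a finite alphabet.

In a solution, following links yields a halting computation, as in Theorem 1. Conversely, place the records of a halting computation along a simple path in $\Omega$ from $\pi_0z$. Label their proper prefixes with a filler letter. The records lie in disjoint subtrees, so this defines a solution. Lemma 1 completes the proof. ∎

**Corollary 1.** *Satisfiability of $R_M(X,\mathrm{child}_0(X))$ is undecidable for automata $M$ with letter guards. These formulas have no conservative reduction.*

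*Proof.* The positions $(X,0^e)$ lie in one orbit. The unary atoms on $X$ used above can be absorbed into $M$ by a product construction. ∎

These formulas are normal in the sense proposed in [13, Remark 3]. Under the usual convolution, the extension sketched there therefore cannot be completed using only guards and equalities.

## 8 Related Work

SARs, and the representation of their runs by CHC derivations, are due to Shimoda et al. [13]. The append-free case of Theorem 2 recovers their reducibility result, although their construction is more economical in that case.

Over finite alphabets, Barceló, Figueira and Libkin [3] showed that $X=YZ\land R(X,Z)$ is undecidable for synchronous $R$. Theorem 1 establishes undecidability for every pattern of infinite width. Lin and Barceló [9] proved that straight-line constraints with transducers are EXPSPACE-complete. The lower bound in Theorem 4 is a standard doubling argument in the same spirit.

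The closest classification is that of Abdulla et al. [1], who group constraints by their skeletons. They show that chain-freeness is the exact criterion for decidability when *arbitrary transducers* are allowed. By their result and Theorem 1, chain-free patterns have finite width. The converse fails, as $(X,X)$ and $(XY,XZ)$ show, so synchronous relations admit strictly more patterns. Their weakly chaining fragment, like algorithms for word equations, exploits properties of particular relations. Patterns do not record these properties, and Theorem 1 does not exclude such methods.

Jeż et al. [7] decide sequence equations with parametric automata, and straight-line constraints with parametric transducers. Their guards see one entry and fixed parameters. They prove undecidability when unrestricted equations are combined with register automata. Our reduction allows comparisons between neighbouring entries, and hence sortedness and counters.

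The splitting in Lemma 2 is a form of the Nielsen transformation, and orbits correspond to the letters of principal solutions of word equations [8]. Przybocki and Barrett [12] study termination of that transformation under length constraints. What Lemma 2 adds is the gap between exponential and infinite width, on which Theorem 3 rests.

Faella and Parlato [5] reduce emptiness of automata on data trees to CHCs, and our predicates $p_a$ follow that idea. Haudebourg [6] and Losekoot et al. [10] use convolutions of trees over finite alphabets as CHC models, where constructors cause similar difficulties. The contribution of Theorem 5 is the classification of all argument patterns.

## 9 Conclusion

We have extended the reduction from SAR satisfiability to CHC solving to lists with append and to binary trees. In both settings, the formulas with a given pattern have a conservative reduction exactly when the pattern has finite width, and this condition is decidable. Two questions remain: how to classify terms with list reversal, and how existing CHC solvers perform on the generated clauses.

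## Appendix A: Proof of Proposition 1

Suppose $Z=X\cdot Y$ is equivalent to an existential quantification of an append-free formula $\varphi$ with Presburger guards. Regard all lists as padded indefinitely, and use the automata $M^+$ of Section 5.3. The integer arguments and column $c$ of an atom depend only on the integer variables and on list entries whose indices are at most $s$ or within $s$ of $c$.

Fix $n>s$. Given an assignment and runs on the first $n$ columns, their *summary* consists of:

- the states reached;
- the values of the integer variables;
- the entries of all list variables at indices $1,\dots,s$ and $n-s+1,\dots,n+s$.

Using a flag for $\square$, we code summaries in $\mathbb Z^d$, where $d$ is independent of $n$.

For $\tilde y\in\mathbb Z^n$, let $S(\tilde y,\sigma)$ say that some assignment with $X=0^n$ and $Y=\tilde y$ has runs on the first $n$ columns with summary $\sigma$. Only the first $n+s$ entries of each list matter, so $S$ is Presburger-definable.

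Let $\sigma$ be the summary of accepting runs for a solution with $X=0^n$, $Y=\tilde y$ and $Z=0^n\tilde y$. Suppose $S(\tilde y',\sigma)$ also holds. Take all entries up to index $n$ from its witness, and all later entries from the solution. Since the summaries agree, these are well-formed lists and the runs join into accepting runs. The resulting solution has $X=0^n$ and $Y=\tilde y'$, while the entries of $Z$ after index $n$ spell $\tilde y$. Thus $\tilde y'=\tilde y$.

Every $\tilde y$ therefore has a summary related by $S$ to no other vector. Choose the least such summary in a Presburger-definable well-order of $\mathbb Z^d$. This defines a Presburger injection $\mathbb Z^n\to\mathbb Z^d$. Presburger functions are piecewise linear, so it maps $\{0,\dots,K\}^n$ into a set of $O(K^d)$ points. This is impossible for $n>d$. ∎
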